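# NORMALITY AND GEOMETRIC CONVERGENCE OF AN EXACT PENALTY FUNCTION ALGORITHM UNDER GENERIC HÖLDER PERTURBATIONS OF AN OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theorems for optimal control algorithms with terminal equality constraints usually assume a constraint qualification, and usually describe only relaxed accumulation points. This paper shows that an arbitrarily small perturbation of the problem supplies the qualification near the feasible set and gives strong convergence. The control set may be any compact set and the system may be nonlinear in the control. The data satisfy Lipschitz conditions in the state and control and a Hölder condition in time, and the gradients of the terminal cost and constraints are independent on the terminal set. We add $b(t)u$ to the dynamics and small affine functions to the terminal data. For almost every $b$ of Hölder class $C^\alpha$, $0\le\alpha<1$, in the sense of prevalence, the minimum principle defines a locally Lipschitz flow. For almost every choice of the affine functions there are then no feasible abnormal extremals and only finitely many normal ones, all of them ordinary controls. The relaxed Mayne–Polak algorithm either has an infeasible accumulation point which is stationary for the constraint violation, or keeps its penalty bounded and converges geometrically to one of these extremals. The flow theorem is false for $\alpha=1$.

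## I. INTRODUCTION

This paper concerns the hypotheses under which an optimal control problem with control and terminal equality constraints can be solved by descent on an exact penalty function. Mayne and Polak [1] gave such an algorithm, with a test for raising the penalty parameter. Their analysis leaves three questions. Can one expect the constraint qualification to hold? Does the sequence of controls converge, and to an ordinary control? If so, how fast? In nonlinear programming, Sard's theorem shows that almost every problem is nondegenerate [2]. That argument is not available in a space of controls [3], [4], and the Appendix gives a smooth problem for which the qualification fails after every small affine perturbation of the terminal data. The dynamics must be perturbed as well.

To see how this helps, consider a system $\dot x=f_0(x)+(f_1(x)+b(t))u$ with $|u|\le1$ and one terminal equality constraint. The minimum principle gives $u=-\operatorname{sgn}\phi$, where $\phi(t)=\langle p(t),f_1(x(t))+b(t)\rangle$ and $p$ is the costate. Trouble arises when $\phi$ lingers near zero, as it does on singular and chattering arcs. Now $x$ and $p$ are Lipschitz functions of time, whatever the control. If $b$ is slightly rougher than Lipschitz, they cannot follow its oscillations, and one may hope that

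$$\operatorname{meas}\{t\in I \mid |\phi(t)|\le\varepsilon\}\le\eta\varepsilon\quad\text{for all }\varepsilon>0, \tag{1.1}$$

with $\eta$ small when the interval $I$ is short. Since $x$ and $p$ depend on the whole function $b$, the estimate is needed for all Lipschitz curves at once. Our principal task is to prove it, in a form which applies to any compact control set and to Hamiltonians which are not convex in the control.

The estimate has two uses. First, it makes the terminal state and costate of an extremal Lipschitz functions of the initial costate. The boundary conditions become finitely many Lipschitz equations, to which the area formula applies. This excludes abnormal extremals and isolates the normal ones. Second, it bounds the square of the length of a search direction by the predicted decrease in cost, so that the step lengths stay away from zero. The two facts together give geometric convergence.

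Conditions like (1.1), or the growth conditions they imply, are familiar as *assumptions at a solution* in work on conditional gradient methods [5], [6] and on stability [7]. Later work on exact penalties in control, such as [8], [9], likewise assumes a qualification or a controllability condition. Generic existence and the generic bang-bang property are known for *minimizers*, in the sense of Baire category [10], [11]. A descent method, however, can be attracted to other extremals. Generic uniqueness is studied in [12] for unconstrained controls and uniformly convex running costs, where the Hamiltonian system is smooth from the outset. Among smooth systems, singular and chattering extremals persist under perturbation [13], [14].

The idea that an irregular path can restore uniqueness to a differential equation is taken from Davie [15], and its formulation by prevalence from Galeati and Gubinelli [16]. The closest precedent for the uniform estimate (1.1) is the theorem of Bass and Burdzy [17] on Brownian local times along Hölder curves. Gassiat and Suciu [18] use a rough initial control to keep a gradient flow away from singular controls. We know of no earlier theorem giving generic normality and finiteness of all extremals for nonlinear problems with control and terminal constraints.

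The problem is stated in §II. The uniform estimate is proved for almost every $b$ in §III (Theorem 1). In §IV we obtain the Lipschitz flow (Theorem 2) and then, for almost every small perturbation of terminal data with independent gradients, normality, finiteness and existence without convexity (Theorem 3). The algorithm is treated in §V (Theorem 4). All these results concern the perturbed problem, which is in general not differentiable in time.

## II. THE PROBLEM AND ITS PERTURBATIONS

In this section we define a family of problems $P(b,a)$ and establish two elementary facts about their penalty functions. The unperturbed problem is

$$\min\{h^0(x(1))\mid h^j(x(1))=0,\ j=1,\dots,m\},$$

$$\dot x=f(x,u(t),t),\qquad x(0)=\xi\in\mathbb R^n,\qquad u(t)\in\Omega,\qquad t\in[0,1].$$

We fix $\alpha\in[0,1)$. For a function $\varphi$ on $\Omega$, $\operatorname{Lip}\varphi$ denotes its Lipschitz constant. The letter $C$ denotes constants which may change from line to line.

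**Assumption 1:** The set $\Omega\subset\mathbb R^r$ is nonempty and compact. □

**Assumption 2:** The function $f$ is Borel measurable and differentiable in $x$, and $|f(x,u,t)|\le M(1+|x|)$. For $x$ in any bounded set, $f$ and $f_x$ are Lipschitz in $(x,u)$, uniformly in $t$, and

$$\operatorname{Lip}\big(f(x,\cdot,t)-f(x,\cdot,t')\big)\le C|t-t'|^\alpha .\qquad\square$$

For $\alpha=0$ the last condition follows from the others, so that $f$ need only be measurable in $t$.

**Assumption 3:** The functions $h^0,\dots,h^m$ have locally Lipschitz gradients. These $m+1$ gradients are linearly independent wherever $h^1=\dots=h^m=0$. □

Independence of $\nabla h^0$ from the other gradients is automatic when the cost includes an integral term, carried as an additional state.

Let $C^\alpha$ be the Banach space of $\alpha$-Hölder functions $b:[0,1]\to\mathbb R^{n\times r}$ (continuous functions if $\alpha=0$). Let $a=(a^0,\dots,a^m,y)$, with $a^j\in\mathbb R^n$ and $y\in\mathbb R^m$. The problem $P(b,a)$ has the data

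$$f_b\triangleq f(x,u,t)+b(t)u,\qquad h_a^0\triangleq h^0+\langle a^0,x\rangle,\qquad h^j_a\triangleq h^j+\langle a^j,x\rangle-y^j\quad(j\ge1). \tag{2.1}$$

A Borel set $S\subset C^\alpha$ is *prevalent* [19] if there is a random element $B$ of $C^\alpha$, with compactly supported law, such that for each fixed $b_0\in C^\alpha$ we have $b_0+B\in S$ almost surely. This is the meaning of "almost every $b$". Prevalent sets are dense.

Let $\mathcal G$ be the set of relaxed controls, i.e., measurable families $\mu=(\mu_t)$ of probability measures on $\Omega$. An ordinary control is a family of point masses. We write $f(x,\mu_t,t)$ for $\int f(x,u,t)\,d\mu_t(u)$, and similarly for other functions. We recall from [20] that $\mathcal G$ is convex, compact and metrizable in its weak* topology. Solutions of the state and adjoint equations depend continuously on $\mu$, in the uniform norm. We also use the stronger distance

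$$d(\mu,\nu)\triangleq\int_0^1 d_t(\mu,\nu)\,dt,\qquad d_t(\mu,\nu)\triangleq\sup_{\operatorname{Lip}\varphi\le1}\int\varphi\,d(\mu_t-\nu_t).$$

If $v$ is ordinary, then $d(\mu,v)=\int_0^1\!\int|u-v(t)|\,d\mu_t(u)\,dt$. Between ordinary controls, $d$ is the $L_1$ distance.

Let $x^\mu$ solve $\dot x=f_b(x,\mu_t,t)$, $x(0)=\xi$. Let $\lambda_j^\mu$ solve

$$\dot\lambda=-f_x(x^\mu,\mu_t,t)^T\lambda,\qquad\lambda(1)=\nabla h_a^j(x^\mu(1)).$$

For $j=0,\dots,m$ we define the continuous functions

$$g^j(\mu)\triangleq h^j_a(x^\mu(1)),\qquad Dg^j(\mu;\nu)\triangleq\int_0^1\langle\lambda_j^\mu,\ f_b(x^\mu,\nu_t,t)-f_b(x^\mu,\mu_t,t)\rangle\,dt .$$

Sums and maxima over $j$ will run from $1$ to $m$, and are zero if $m=0$. Following [1], for $c>0$ we set

$$\gamma(\mu)\triangleq\max_j|g^j(\mu)|,\qquad\gamma_c(\mu)\triangleq g^0(\mu)/c+\gamma(\mu),$$

$$\Pi_c(\mu,\nu)\triangleq Dg^0(\mu;\nu)/c+\max_j|g^j(\mu)+Dg^j(\mu;\nu)|-\gamma(\mu),$$

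$$\theta_c(\mu)\triangleq\min_{\nu\in\mathcal G}\Pi_c(\mu,\nu)\le0 .$$

A control is *feasible* if $\gamma(\mu)=0$. Let $A_b$ be the set of $a$ such that $\nabla h_a^0,\dots,\nabla h_a^m$ are independent at $x^\mu(1)$ for every feasible $\mu$. By compactness $A_b$ is open, and by Assumption 3 it contains $0$.

For $z=(x,p)$ we regard the Hamiltonian as a function on $\Omega$:

$$H^b_{t,z}(u)\triangleq\langle p,f_b(x,u,t)\rangle .$$

The amount by which $\nu$ fails to minimize it along a curve $z(\cdot)$ is

$$\Gamma(z,\nu)\triangleq\int_0^1\big[H^b_{t,z(t)}(\nu_t)-\min_\Omega H^b_{t,z(t)}\big]\,dt .$$

A feasible $\mu$ is a *normal extremal* if $\Gamma((x^\mu,p),\mu)=0$ for some $p=\lambda_0^\mu+\sum\psi^j\lambda_j^\mu$. It is an *abnormal extremal* if the same holds for some $p=\sum\psi^j\lambda^\mu_j$ with $\psi\ne0$. Equivalently, $Dg^0+\sum\psi^jDg^j$, respectively $\sum\psi^jDg^j$, is nonnegative at $(\mu;\nu)$ for all $\nu$. The set of normal extremals is denoted by $\Delta$. If $a\in A_b$, the costate $p$ is nonzero in both cases.

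**Proposition 1:** We have $\|x^\nu-x^\mu\|_\infty\le Cd(\mu,\nu)$. For each $c>0$ there is a $C$ such that

$$|\gamma_c(\nu)-\gamma_c(\mu)-\Pi_c(\mu,\nu)|\le Cd(\mu,\nu)^2, \tag{2.2}$$

$$\gamma_c(\mu+s(\nu-\mu))-\gamma_c(\mu)\le s\Pi_c(\mu,\nu)+Cs^2d(\mu,\nu)^2,\qquad s\in[0,1]. \tag{2.3}$$

**Proof:** The difference $e=x^\nu-x^\mu$ satisfies $|\dot e|\le C(|e|+d_t)$, which gives the first statement. More precisely,

$$\dot e=f_x(x^\mu,\mu_t,t)e+f_b(x^\mu,\nu_t,t)-f_b(x^\mu,\mu_t,t)+O(|e|^2+|e|d_t).$$

Integrating the derivative of $\langle\lambda_j^\mu,e\rangle$ yields $g^j(\nu)-g^j(\mu)=Dg^j(\mu;\nu)+O(d^2)$, and hence (2.2). Inequality (2.3) follows because $\Pi_c(\mu,\cdot)$ is convex and vanishes at $\mu$, and $d(\mu,\mu+s(\nu-\mu))=s\,d(\mu,\nu)$. □

**Proposition 2:** For each $\mu$ and $c$ there is a $\psi\in\mathbb R^m$ with $\sum|\psi^j|\le c$ such that the curve $z=(x^\mu,\lambda_0^\mu+\sum\psi^j\lambda_j^\mu)$ satisfies

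$$\Gamma(z,\nu)\le c\,[\Pi_c(\mu,\nu)-\theta_c(\mu)]\quad\text{for all }\nu\in\mathcal G. \tag{2.4}$$

In particular, if $\gamma(\mu)=\theta_c(\mu)=0$, then $\mu\in\Delta$.

**Proof:** The number $c\Pi_c(\mu,\nu)$ is the maximum, over $\sum|\psi^j|\le c$, of

$$\mathcal L(\nu,\psi)\triangleq Dg^0(\mu;\nu)+\sum\psi^j[g^j(\mu)+Dg^j(\mu;\nu)]-c\gamma(\mu).$$

By the minimax theorem, some such $\psi$ satisfies $\min_\nu\mathcal L(\nu,\psi)=c\theta_c(\mu)$. Since $\mathcal L(\nu,\psi)-\min_{\nu'}\mathcal L(\nu',\psi)=\Gamma(z,\nu)$, we obtain (2.4). For the last statement take $\nu=\mu$. □

## III. REGULARITY OF ALMOST EVERY PERTURBATION

In this section we formulate the general version of (1.1) and prove it. For $\varphi\in C(\Omega)$ and $\varepsilon\ge0$, let

$$N_\varepsilon(\varphi)\triangleq\{u\in\Omega\mid\varphi(u)\le\varphi(v)+\varepsilon|v-u|\text{ for all }v\in\Omega\},\qquad\omega_\varepsilon(\varphi)\triangleq\operatorname{diam}N_\varepsilon(\varphi).$$

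These are the approximate minimizers of Ekeland's principle, and $N_0(\varphi)$ is the set of minimizers. The function $\omega_\varepsilon(\varphi)$ is nondecreasing in $\varepsilon$. It is upper semicontinuous in $\varphi$, hence Borel. If $\Omega=[-1,1]$ and $\varphi(u)=\phi u$, it equals $2$ when $|\phi|\le\varepsilon$ and $0$ otherwise.

Let $Z_L$ be the set of curves $z=(x,p)$ on $[0,1]$ with Lipschitz constant at most $L$, $|x|\le L$ and $1/L\le|p|\le L$. We call $b$ *regular* if for every $L\ge1$ and $\eta>0$ there is an $\ell>0$ such that

$$\int_I\omega_\varepsilon(H^b_{t,z(t)})\,dt\le\eta\varepsilon \tag{3.1}$$

for all $\varepsilon>0$, all $z\in Z_L$ and all intervals $I\subset[0,1]$ of length at most $\ell$.

We shall compare $\omega_\varepsilon$ with a quantity which behaves well under averaging. For $w\in\mathbb R^r$, write $\varphi+w$ for the function $\varphi(u)+\langle w,u\rangle$. Let $V_\varphi(w)\triangleq\min_\Omega(\varphi+w)$, which is concave in $w$. With $e_i$ the coordinate vectors, let

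$$D_\delta(\varphi)\triangleq\delta^{-2}\sum_{i=1}^r[2V_\varphi(0)-V_\varphi(\delta e_i)-V_\varphi(-\delta e_i)]\ge0 .$$

**Lemma 1:** Let $\varphi,\varphi'\in C(\Omega)$.

(i) $N_\varepsilon(\varphi')\subset N_{\varepsilon+\operatorname{Lip}(\varphi-\varphi')}(\varphi)$ for $\varepsilon\ge0$.

(ii) If $\varepsilon>0$, $u\in N_\varepsilon(\varphi)$ and $v\in\Omega$, then $|v-u|\le\omega_\varepsilon(\varphi)+(\varphi(v)-\min\varphi)/\varepsilon$.

(iii) $\omega_\varepsilon(\varphi)\le8r\varepsilon\,D_{2\sqrt r\,\varepsilon}(\varphi)$ for $\varepsilon>0$.

**Proof:** Part (i) is immediate from the definition.

For (ii), let $v'$ minimize $\varphi+\varepsilon|\cdot-v|$. The triangle inequality gives $v'\in N_\varepsilon(\varphi)$, so $|v'-u|\le\omega_\varepsilon(\varphi)$. Also $\varepsilon|v'-v|\le\varphi(v)-\varphi(v')\le\varphi(v)-\min\varphi$.

For (iii), let $u\in N_0(\varphi)$, $v\in N_\varepsilon(\varphi)$ and $\delta=2\sqrt r\,\varepsilon$. Choose $e$ among the vectors $\pm e_i$ with $\langle e,u-v\rangle\ge|u-v|/\sqrt r$. Using $v$ in the minimum defining $V_\varphi(\delta e)$, and $u$ in that defining $V_\varphi(-\delta e)$, we get

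$$\delta^2D_\delta(\varphi)\ge\varphi(u)-\varphi(v)+\delta\langle e,u-v\rangle\ge\varepsilon|u-v| .$$

Thus $N_\varepsilon(\varphi)$ lies within distance $4r\varepsilon D_\delta(\varphi)$ of $u$. □

**Lemma 2:** Let $\rho$ be a smooth probability density supported in $\{|w|\le R\varepsilon\}$, whose derivatives of order $q=2,3$ have $L_1$ norms at most $R\varepsilon^{-q}$. Let $\bar D_\delta(\varphi)\triangleq\int D_\delta(\varphi+w)\rho(w)\,dw$. If $\delta,\delta'\in(0,R\varepsilon]$ and $\operatorname{Lip}(\varphi-\varphi')\le R\varepsilon$, then

$$\bar D_\delta(\varphi)\le C\varepsilon^{-1}\omega_{3R\varepsilon}(\varphi), \tag{3.2}$$

$$|\bar D_\delta(\varphi)-\bar D_{\delta'}(\varphi')|\le C\varepsilon^{-2}\big(|\delta-\delta'|+\operatorname{Lip}(\varphi-\varphi')\big)\,\omega_{3R\varepsilon}(\varphi), \tag{3.3}$$

where $C$ depends only on $r$ and $R$.

**Proof:** Transferring the differences to $\rho$ gives $\bar D_\delta(\varphi)=\int V_\varphi k_\delta\,dw$, where

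$$k_\delta(w)=-\sum_{i=1}^r\int_{-1}^1(1-|s|)\,\partial_i^2\rho(w+s\delta e_i)\,ds .$$

This kernel is supported in $\{|w|\le2R\varepsilon\}$ and annihilates affine functions. Moreover $\|k_\delta\|_1\le C\varepsilon^{-2}$ and $\|k_\delta-k_{\delta'}\|_1\le C|\delta-\delta'|\varepsilon^{-3}$.

Let $|w|\le2R\varepsilon$, and let $u,v,v'$ minimize $\varphi$, $\varphi+w$, $\varphi'+w$ respectively. By Lemma 1(i), all three points lie in $N_{3R\varepsilon}(\varphi)$. Writing $\chi=\varphi'-\varphi$, we have

$$\langle w,v\rangle\le V_\varphi(w)-V_\varphi(0)\le\langle w,u\rangle,\qquad\chi(v')\le V_{\varphi'}(w)-V_\varphi(w)\le\chi(v).$$

Hence $V_\varphi$ differs from a fixed affine function by at most $2R\varepsilon\,\omega_{3R\varepsilon}(\varphi)$ on this ball. Likewise $V_{\varphi'}-V_\varphi$ differs from the constant $\chi(u)$ by at most $(\operatorname{Lip}\chi)\,\omega_{3R\varepsilon}(\varphi)$. The first fact gives (3.2). Both facts give (3.3), when applied to

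$$\bar D_\delta(\varphi)-\bar D_{\delta'}(\varphi')=\int V_\varphi(k_\delta-k_{\delta'})\,dw+\int(V_\varphi-V_{\varphi'})k_{\delta'}\,dw.\qquad\square$$

The next lemma is a standard exponential bound.

**Lemma 3:** Let $X_1,\dots,X_N$ be random variables with values in $[0,Q]$. Suppose that those of even index are independent, and that those of odd index are independent. Then, for $0<\eta\le1$ and $T>0$,

$$\operatorname{Prob}\Big\{\sum X_i>(1+\eta)\sum\mathbb EX_i+2QT/\eta\Big\}\le2e^{-T}.$$

**Proof:** We may assume $Q>0$. Convexity and $e^\eta-1\le\eta(1+\eta)$ give $\mathbb Ee^{\eta X_i/Q}\le\exp(\eta(1+\eta)\mathbb EX_i/Q)$. Apply Markov's inequality to the exponential of each of the two sums. □

**Theorem 1:** Under Assumptions 1 and 2, the regular functions $b$ form a prevalent subset of $C^\alpha$.

**Proof:** For fixed $L,\eta,\ell$, condition (3.1) is preserved under uniform limits of $b$, by Lemma 1(i). Rational values of these parameters suffice, so the set of regular $b$ is Borel. For $b_0\in C^\alpha$, the function $f_{b_0}$ again satisfies Assumption 2. It is therefore enough to construct a random $B$, with a compactly supported law not depending on $f$, which is almost surely regular.

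Since $\omega_\varepsilon(s\varphi)=\omega_{\varepsilon/s}(\varphi)$ for $s>0$, we may replace $p$ by $p/|p|$, at the cost of changing $L$ and $\eta$. We thus fix an integer $L$ and consider $L$-Lipschitz curves in

$$K\triangleq\{(x,p)\mid|x|\le L,\ |p|=1\}.$$

All constants $C$ in this proof are deterministic.

**(a) Construction of $B$.** Choose $\alpha<\sigma<\tau<1$ with $\sigma+(1-\alpha)\tau<1$. This is possible because $\alpha+(1-\alpha)\alpha<1$. Set

$$\varepsilon_k\triangleq2^{-\sigma k},\qquad\ell_k\triangleq2^{-\lceil\tau k\rceil},\qquad s_k\triangleq\varepsilon_k+\ell_k^\alpha .$$

Then $2^{-k}\le\ell_k\le\varepsilon_k$, and there is a $\kappa>0$ such that

$$\frac{\ell_k}{\varepsilon_k}\le2^{-\kappa k},\qquad\frac{2^{-k}s_k}{\varepsilon_k\ell_k}\le C2^{-2\kappa k}. \tag{3.4}$$

Let $\Xi_{ki}$ be independent random $n\times r$ matrices with a common smooth radial density, supported in the Euclidean unit ball. With $\Lambda(s)\triangleq\max\{0,1-|s|\}$, let

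$$B(t)\triangleq\sum_{k=1}^\infty\varepsilon_k\sum_{i=0}^{2^k}\Lambda(2^kt-i)\,\Xi_{ki}. \tag{3.5}$$

The $k$th term has $C^\alpha$ norm at most $C2^{(\alpha-\sigma)k}$. Hence $B\in C^\alpha$ depends continuously on $(\Xi_{ki})$ in a compact product of balls, and its law has compact support.

Let $B_k$ be the sum of the first $k$ terms, and let $\mathcal F_k$ be the $\sigma$-field generated by their coefficients. We have $|B-B_k|\le C_0\varepsilon_k$. Write $H$ for $H^B$ and $H^k$ for $H^{B_k}$. For $z,z'\in K$, Assumption 2 gives

$$\begin{gathered}\operatorname{Lip}(H_{t,z}-H^k_{t,z})\le C_0\varepsilon_k,\qquad\operatorname{Lip}(H^k_{t,z}-H^k_{t,z'})\le C|z-z'|,\\ \operatorname{Lip}(H^k_{t,z}-H^k_{t',z})\le C|t-t'|^\alpha .\end{gathered} \tag{3.6}$$

For $|p|=1$, the law of $(B-B_k)(t)^Tp$ does not depend on $p$, by rotational invariance. One of its independent summands has the form $s\varepsilon_{k+1}\Xi_{k+1,i}^Tp$ with $1/2\le s\le1$. It therefore has a density $\rho_{k,t}$ which satisfies the hypotheses of Lemma 2 with $\varepsilon=\varepsilon_k$, for any sufficiently large $R$ independent of $k$ and $t$.

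Let $R_0\triangleq2\sqrt r\,(1+2C_0)$. For $z\in K$ and $0<\delta\le R_0\varepsilon_k$, define

$$Y_k(t,z,\delta)\triangleq\int D_\delta(H^k_{t,z}+w)\,\rho_{k,t}(w)\,dw .$$

For fixed arguments this is $\mathbb E[D_\delta(H_{t,z})\mid\mathcal F_k]$, so that $\mathbb E[Y_k\mid\mathcal F_{k-1}]=Y_{k-1}$. For $|w|\le C_0\varepsilon_k$, Lemma 1 gives

$$\omega_{\varepsilon_k}(H_{t,z})\le\omega_{(1+2C_0)\varepsilon_k}(H^k_{t,z}+w)\le C\varepsilon_kD_{R_0\varepsilon_k}(H^k_{t,z}+w).$$

Averaging over $w$, we obtain

$$\varepsilon_k^{-1}\omega_{\varepsilon_k}(H_{t,z})\le CY_k(t,z,R_0\varepsilon_k). \tag{3.7}$$

**(b) Constant curves.** Choose an $\ell_k$-net in $K\times(0,R_0\varepsilon_k]$ with at most $C2^{(2n+1)k}$ points. Let $(z',\delta')$ be a point of the net, and let $J$ be a dyadic interval of length $\ell_k$, with left end $t_J$. Let the $X_i$ be the integrals of $Y_k(t,z',\delta')$ over the intervals $[i2^{-k},(i+1)2^{-k}]\subset J$.

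Conditionally on $\mathcal F_{k-1}$, the variable $X_i$ depends only on $\Xi_{ki}$ and $\Xi_{k,i+1}$. By (3.2), (3.6) and Lemma 1(i),

$$0\le X_i\le Q\triangleq C2^{-k}\varepsilon_k^{-1}\,\omega_{Cs_k}(H^{k-1}_{t_J,z'}),$$

and $Q$ is $\mathcal F_{k-1}$-measurable. Apply Lemma 3 conditionally, with $\eta=2^{-\kappa k}$ and $T=(2n+3)k$. The probabilities of failure, summed over all $J$, all net points and all $k$, have a finite total. By the Borel–Cantelli lemma there is almost surely a $k_0$ such that

$$\int_J(Y_k-Y_{k-1})(t,z',\delta')\,dt\le2^{-\kappa k}\int_JY_{k-1}(t,z',\delta')\,dt+Ck2^{\kappa k}Q \tag{3.8}$$

for all $k>k_0$, all $J$ and all net points. We fix a realization with this property. The remainder of the proof is deterministic, so the curves considered may depend on $B$ in any way.

**(c) Lipschitz curves.** Let $z(\cdot)$ be an $L$-Lipschitz curve in $K$, and put

$$W_J(\varepsilon)\triangleq\varepsilon^{-1}\int_J\omega_\varepsilon(H_{t,z(t)})\,dt .$$

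Let $k>k_0$ and $0<\delta\le R_0\varepsilon_k$, and let $J$ be as in (b). Choose a net point $(z',\delta')$ within $\ell_k$ of $(z(t_J),\delta)$. Then $|z(t)-z'|+|\delta-\delta'|\le C\ell_k$ on $J$. Using (3.6) and Lemma 1(i) to compare each Hamiltonian with $H_{t,z(t)}$, we obtain three estimates, with a fixed constant $C_1\ge1$.

First, by (3.3), replacing $(z',\delta')$ by $(z(t),\delta)$ changes the left side of (3.8) by at most $C(\ell_k/\varepsilon_k)W_J(C_1\varepsilon_k)$.

Second, by (3.2), the integral on the right side of (3.8) is at most $CW_J(C_1\varepsilon_k)$.

Third, $\omega_{Cs_k}(H^{k-1}_{t_J,z'})\le\omega_{C_1s_k}(H_{t,z(t)})$ for every $t\in J$. Averaging over $J$ gives

$$Q\le C\,\frac{2^{-k}s_k}{\varepsilon_k\ell_k}\,W_J(C_1s_k).$$

Combining these estimates with (3.4) and (3.8), we get

$$\int_J(Y_k-Y_{k-1})(t,z(t),\delta)\,dt\le Ck2^{-\kappa k}\,[W_J(C_1\varepsilon_k)+W_J(C_1s_k)]. \tag{3.9}$$

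**(d) Summation over scales.** Let $q\ge k_0$ and let $I$ be a dyadic interval of length $\ell_q$. Both sides of (3.9) are additive in $J$, so (3.9) holds for $I$ whenever $k>q$. For $N\ge q$ put

$$M_N\triangleq\sup\{W_I(\varepsilon)\mid\varepsilon\ge\varepsilon_N\},$$

which is finite because $\Omega$ is bounded.

For $q\le N'\le N$, take $\delta=R_0\varepsilon_{N'}$ and sum (3.9) over $q<k\le N'$. By (3.2) we have $Y_q\le C/\varepsilon_q$. Hence (3.7) yields

$$W_I(\varepsilon_{N'})\le C\ell_q/\varepsilon_q+CM_N\sum_{k>q}k2^{-\kappa k}. \tag{3.10}$$

For $\varepsilon_{N'+1}\le\varepsilon\le\varepsilon_{N'}$ we have $W_I(\varepsilon)\le2W_I(\varepsilon_{N'})$. For $\varepsilon\ge\varepsilon_q$ we have $W_I(\varepsilon)\le C\ell_q/\varepsilon_q$. Thus (3.10) holds, with a larger $C$, when its left side is replaced by $M_N$.

If $q$ is large, the coefficient of $M_N$ on the right is at most $1/2$. Then $M_N\le C2^{-\kappa q}$ for every $N$, that is,

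$$\int_I\omega_\varepsilon(H_{t,z(t)})\,dt\le C2^{-\kappa q}\varepsilon\quad\text{for all }\varepsilon>0 .$$

Neither $C$ nor the lower bound on $q$ depends on the curve or on $I$. Any interval of length at most $\ell_q$ is covered by two such intervals $I$. This proves (3.1). □

## IV. THE EXTREMALS OF THE PERTURBED PROBLEM

In this section $b$ is a fixed regular function, and no further probability is used. We first study the initial value problem for the minimum principle, and then impose the terminal conditions.

**Lemma 4:** For $z\in Z_L$, the function $H^b_{t,z(t)}$ has a unique minimizer $v_z(t)$ for almost every $t$. There is a $C$, depending on $L$, such that for all $z,z'\in Z_L$ and $\nu\in\mathcal G$,

$$d(\nu,v_z)\le C\sqrt{\Gamma(z,\nu)},\qquad d(v_z,v_{z'})\le C\|z-z'\|_\infty . \tag{4.1}$$

**Proof:** By (3.1), $\int_0^1\omega_\varepsilon(H^b_{t,z(t)})\,dt\le C\varepsilon$. Letting $\varepsilon\to0$ gives uniqueness, and $v_z$ is measurable by the measurable selection theorem. Integration of Lemma 1(ii) gives $d(\nu,v_z)\le C\varepsilon+\Gamma(z,\nu)/\varepsilon$, and we optimize over $\varepsilon$. Finally, by Lemma 1(i), $v_z(t)$ and $v_{z'}(t)$ both lie in $N_\varepsilon(H^b_{t,z(t)})$ for $\varepsilon=C\|z-z'\|_\infty$. □

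A *process* is a pair $(z,\mu)$, with $\mu\in\mathcal G$ and $z=(x,p)$, such that

$$\dot x=f_b(x,\mu_t,t),\qquad\dot p=-f_x(x,\mu_t,t)^Tp,\qquad p\ne0 . \tag{4.2}$$

It satisfies the minimum principle if $\Gamma(z,\mu)=0$.

**Theorem 2:** Let Assumptions 1 and 2 hold and let $b$ be regular.

(i) For each initial value in $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$, exactly one process satisfies the minimum principle. Its control is ordinary.

(ii) Let $(z',u')$ be such a process and let $(z,\mu)$ be any process, with both initial values in a fixed compact subset of $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$. Then

$$\|z-z'\|_\infty+d(\mu,u')\le C\Big(|z(0)-z'(0)|+\sqrt{\Gamma(z,\mu)}\Big). \tag{4.3}$$

**Proof:** By Gronwall's inequality, all solutions of (4.2) starting in a compact set of this kind lie in one set $Z_L$. Fix an initial value, and let $z^\mu$ be the corresponding solution. By (4.1), the map $\mu\mapsto v_{z^\mu}$ is continuous from $\mathcal G$ into $\mathcal G$. It has a fixed point by the Schauder–Tychonoff theorem, which proves existence. By Lemma 4, any control satisfying the minimum principle is ordinary. Uniqueness will follow from (4.3).

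To prove (4.3), let $\eta$ and $\ell$ be as in (3.1), and let $I=[t_0,t_1]$ have length at most $\ell$. Put

$$\Gamma\triangleq\Gamma(z,\mu),\qquad E\triangleq\sup_I|z-z'|,\qquad d_I\triangleq\int_Id_t(\mu,u')\,dt .$$

By Lemma 1(i), $u'(t)\in N_{C_1E}(H^b_{t,z(t)})$ almost everywhere on $I$, for some constant $C_1$. Lemma 1(ii) and (3.1) then give $d_I\le\eta\varepsilon+\Gamma/\varepsilon$ for all $\varepsilon>C_1E$. Letting $\varepsilon$ decrease to $C_1E+\sqrt\Gamma$, we get

$$d_I\le\eta C_1E+(1+\eta)\sqrt\Gamma .$$

On the other hand, (4.2) gives

$$E\le|z(t_0)-z'(t_0)|+C_2(\ell E+d_I).$$

The constants $C_1,C_2$ do not depend on $\eta$ or $\ell$. Choose $\eta$, and then $\ell$, so that $C_2(\ell+\eta C_1)\le1/2$. It follows that $E+d_I\le C(|z(t_0)-z'(t_0)|+\sqrt\Gamma)$. Applying this on finitely many consecutive intervals proves (4.3). □

For $\pi\ne0$, let $(X(\pi),P(\pi))$ be the terminal value of the process in Theorem 2(i) which starts at $(\xi,\pi)$. By (4.3), $X$ and $P$ are locally Lipschitz. So is the shooting function

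$$\Phi_a(\pi,\psi)\triangleq\Big(P-\nabla h^0_a(X)-\sum\psi^j\nabla h^j_a(X),\ h_a^1(X),\dots,h_a^m(X)\Big)\in\mathbb R^{n+m},$$

in which $X$ and $P$ are evaluated at $\pi$. For $a\in A_b$, its zeros correspond exactly to the normal extremals together with their multipliers.

We call $P(b,a)$ *nondegenerate* if $b$ is regular, $a\in A_b$, and the following two conditions hold.

(N1) There is no abnormal extremal in $\mathcal G$.

(N2) Each zero $\zeta^*$ of $\Phi_a$ has a neighborhood in which $|\zeta-\zeta^*|\le C|\Phi_a(\zeta)|$.

**Lemma 5:** For Lebesgue almost every $a\in A_b$, the problem $P(b,a)$ is nondegenerate.

**Proof:** Suppose that there is an abnormal extremal. Scale its multiplier by a positive number so that $\psi^l=\pm1$ for some $l$. With $\pi$ its initial costate, we have

$$P(\pi)=\sum\psi^j\big(\nabla h^j(X(\pi))+a^j\big),\qquad y^j=h^j(X(\pi))+\langle a^j,X(\pi)\rangle .$$

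Solve the first equation for $a^l$ and substitute in the others. This expresses $(a^1,\dots,a^m,y)\in\mathbb R^{mn+m}$ as a locally Lipschitz function of $\pi$, $(\psi^j)_{j\ne l}$ and $(a^j)_{j\ge1,\,j\ne l}$. These are only $mn+m-1$ real variables, so the image is a null set. There are finitely many choices of $l$ and of the sign. Hence (N1) holds for almost every $a\in A_b$.

For (N2) we use a consequence of Rademacher's theorem and the area formula [21]. If $\Psi$ is a locally Lipschitz map from an open subset of $\mathbb R^N$ into $\mathbb R^N$, then almost every point of $\mathbb R^N$ is a regular value, meaning that $\Psi$ has an invertible derivative at each of its preimages.

Write $a'=(a^1,\dots,a^m)$. By (2.1), $\Phi_a(\zeta)=F(\zeta,a')-(a^0,y)$ with $F$ locally Lipschitz. Apply the stated fact to $\Psi(\zeta,a')=(F(\zeta,a'),a')$. Its derivative is block triangular. Hence, for almost every $a$, the function $\Phi_a$ has an invertible derivative at each of its zeros. This implies (N2). □

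The following lemma takes the place of the constraint qualification in [1].

**Lemma 6:** If (N1) holds, there are $\bar\gamma>0$ and $\bar c>0$ such that

$$\theta_c(\mu)\le-\gamma(\mu)/2\quad\text{whenever }\gamma(\mu)\le\bar\gamma\text{ and }c\ge\bar c. \tag{4.4}$$

**Proof:** We may assume $m\ge1$. The continuous function

$$\mu\mapsto\min_{\sum|\psi^j|=1}\ \max_{\nu\in\mathcal G}\ \sum\psi^jDg^j(\mu;\nu)$$

is positive at every feasible $\mu$, by (N1). By compactness there is a $\bar\gamma>0$ such that it is at least $\bar\gamma$ whenever $\gamma(\mu)\le\bar\gamma$. For such $\mu$, the compact convex set $\{(Dg^j(\mu;\nu))_{j=1}^m\mid\nu\in\mathcal G\}$ contains the cube $[-\bar\gamma,\bar\gamma]^m$.

If $\gamma(\mu)=0$, (4.4) is trivial. Otherwise choose $\nu'$ with $Dg^j(\mu;\nu')=-\bar\gamma g^j(\mu)/\gamma(\mu)$ for $j=1,\dots,m$, and set $\nu=\mu+(\gamma(\mu)/\bar\gamma)(\nu'-\mu)$. Then $\Pi_c(\mu,\nu)\le C\gamma(\mu)/(c\bar\gamma)-\gamma(\mu)$, which proves (4.4). □

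We can now describe the typical problem.

**Theorem 3:** Let Assumptions 1–3 hold. For almost every $b\in C^\alpha$, the problem $P(b,a)$ is nondegenerate for almost every $a$ in the neighborhood $A_b$ of zero. Every nondegenerate problem has the following properties.

(i) No feasible relaxed control is an abnormal extremal.

(ii) The set $\Delta$ is finite. Each of its elements is an ordinary control and has a unique multiplier.

(iii) If some relaxed control is feasible, the relaxed problem has solutions, and all of them are ordinary controls in $\Delta$. For all sufficiently large $c$, they are exactly the minimizers of $\gamma_c$ on $\mathcal G$.

**Proof:** The first statement combines Theorem 1 and Lemma 5, and (i) is (N1).

The multipliers $\psi$ of the zeros of $\Phi_a$ are bounded. Otherwise we could divide the inequalities $Dg^0+\sum\psi^jDg^j\ge0$ by $|\psi|$ and pass to a limit, obtaining an abnormal extremal. Since $a\in A_b$, the terminal costates are then bounded and bounded away from zero. By (4.2), so are the initial costates. The zero set of $\Phi_a$ is therefore compact. It is discrete by (N2), and hence finite. The controls are ordinary by Theorem 2. The multipliers of a given control form a set which is both convex and finite. This proves (ii).

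Suppose that some control is feasible, and let $\mu$ minimize $\gamma_c$ on the compact set $\mathcal G$. Comparison with a feasible control gives $\gamma(\mu)\le(\max g^0-\min g^0)/c$, and (2.3) gives $\theta_c(\mu)=0$. For large $c$, Lemma 6 forces $\gamma(\mu)=0$. Thus the minimizers of $\gamma_c$ are exactly the solutions of the relaxed problem. They lie in $\Delta$ by Proposition 2. □

For the classical problem with an integral cost and a prescribed terminal state, the target is the only terminal datum which needs to be varied.

**Corollary 1:** Let Assumptions 1 and 2 hold, with $x=(x^0,\bar x)\in\mathbb R\times\mathbb R^m$ and $f$ independent of $x^0$. Let $b$ be regular. Then the problem of minimizing $x^0(1)$ subject to $\bar x(1)=y$ is nondegenerate for almost every $y\in\mathbb R^m$.

**Proof:** The costate component $p^0$ is constant. Hence an abnormal extremal requires $y=\bar X(0,\bar\pi)$ for some $|\bar\pi|=1$, and such $y$ form a null set.

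The shooting function is $(\pi^0-1,\ \bar P(\pi)-\psi,\ \bar X(\pi)-y)$. Almost every $y$ is a regular value of $\bar\pi\mapsto\bar X(1,\bar\pi)$. For such $y$, near a zero $(\pi^*,\psi^*)$,

$$|\pi-\pi^*|\le C\big(|\pi^0-1|+|\bar X(\pi)-y|\big),\qquad|\psi-\psi^*|\le|\bar P(\pi)-\psi|+C|\pi-\pi^*| .$$

This is (N2). □

## V. CONVERGENCE OF THE COMPLETE ALGORITHM

The algorithm below is Algorithm 1 of [1], applied to the relaxed problem. We allow the convex search direction subproblem to be solved only to within a factor of two.

**Algorithm**

**Data:** $\mu_0\in\mathcal G$, $\beta\in(0,1)$, and $0<c_0<c_1<\cdots$ with $c_k\to\infty$.

**Step 0:** Set $i=0$, $k=0$.

**Step 1:** With $c=c_k$, find $\nu_i\in\mathcal G$ such that $\vartheta_i\triangleq\Pi_c(\mu_i,\nu_i)\le\theta_c(\mu_i)/2$.

**Step 2:** If $\vartheta_i+\gamma(\mu_i)/c>0$, increase $k$ by one and return to Step 1.

**Step 3:** If $\vartheta_i=0$, stop. Otherwise find the largest $s\in\{1,\beta,\beta^2,\dots\}$ such that

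$$\gamma_c(\mu_i+s(\nu_i-\mu_i))-\gamma_c(\mu_i)\le s\vartheta_i/4 .$$

**Step 4:** Set $\mu_{i+1}=\mu_i+s(\nu_i-\mu_i)$, increase $i$ by one and return to Step 1. □

Step 3 is well defined by (2.3). If the algorithm cycles forever in Steps 1 and 2, we regard the sequence $\{\mu_i\}$ as constant from then on. We say that $\mu$ is *stationary for $\gamma$* if

$$\max_j|g^j(\mu)+Dg^j(\mu;\nu)|\ge\gamma(\mu)\quad\text{for all }\nu\in\mathcal G .$$

**Theorem 4:** Let Assumptions 1–3 hold and let $P(b,a)$ be nondegenerate. For every run of the algorithm, exactly one of the following occurs.

(i) The penalty is increased only finitely often. The algorithm then either stops at an element of $\Delta$, or there are an ordinary control $u^*\in\Delta$ and constants $C$ and $q\in(0,1)$ such that

$$d(\mu_i,u^*)+d(\nu_i,u^*)+\|x^{\mu_i}-x^{u^*}\|_\infty+\gamma(\mu_i)\le Cq^i\quad\text{for all }i. \tag{5.1}$$

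(ii) The penalty tends to infinity. Then $\gamma(\mu_i)$ converges to a limit not less than the constant $\bar\gamma$ of Lemma 6, and some accumulation point of $\{\mu_i\}$ is infeasible and stationary for $\gamma$.

Case (i) occurs whenever

$$\gamma(\mu_0)+\big(g^0(\mu_0)-\min_{\mathcal G}g^0\big)/c_0<\bar\gamma . \tag{5.2}$$

**Proof:** (a) Suppose that $k\to\infty$. The quantity $\gamma(\mu_i)+(g^0(\mu_i)-\min g^0)/c_k$ does not increase when either counter advances. It therefore has a limit $\gamma_\infty$, which is also the limit of $\gamma(\mu_i)$.

Whenever the penalty is increased, we have

$$\theta_c(\mu_i)\ge2\vartheta_i>-2\gamma(\mu_i)/c .$$

For $c\ge\max\{\bar c,4\}$ this contradicts (4.4) unless $\gamma(\mu_i)>\bar\gamma$. Hence $\gamma_\infty\ge\bar\gamma$, which is impossible under (5.2). At the same iterations $\Pi_c(\mu_i,\nu)\ge-2\gamma(\mu_i)/c$ for every $\nu$. Passing to the limit along a convergent subsequence gives a control which is stationary for $\gamma$ and has $\gamma=\gamma_\infty$. This is (ii).

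(b) Suppose now that the penalty is eventually equal to a constant $c$. If the algorithm stops, then $\theta_c(\mu_i)=\gamma(\mu_i)=0$, and $\mu_i\in\Delta$ by Proposition 2. Otherwise we consider only large $i$, and put $\delta_i\triangleq-\theta_c(\mu_i)>0$. Steps 1 and 2 give

$$\delta_i/2\le-\vartheta_i\le\delta_i,\qquad\gamma(\mu_i)\le c\delta_i . \tag{5.3}$$

By (2.3), the test in Step 3 is passed by every $s\le1$ with $Cs\,d(\mu_i,\nu_i)^2\le-3\vartheta_i/4$. Hence there is a $\kappa>0$ such that

$$\gamma_c(\mu_i)-\gamma_c(\mu_{i+1})\ge\kappa\,\delta_i\min\{1,\ \delta_i/d(\mu_i,\nu_i)^2\}. \tag{5.4}$$

Since $d$ and $\gamma_c$ are bounded, $\delta_i\to0$. By (5.3), $\gamma(\mu_i)\to0$.

(c) Let $\psi_i$ and $z_i=(x^{\mu_i},p_i)$ be given by Proposition 2. The $\psi_i$ are bounded, all accumulation points of $\{\mu_i\}$ are feasible, and $a\in A_b$. It follows that $|p_i(1)|$ is bounded and, for large $i$, bounded away from zero. Thus the $z_i$ lie in one set $Z_L$.

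By (2.4), both $\Gamma(z_i,\mu_i)$ and $\Gamma(z_i,\nu_i)$ are at most $c\delta_i$. Lemma 4 therefore gives

$$d(\mu_i,\mu_{i+1})\le d(\mu_i,\nu_i)\le C\sqrt{\delta_i}. \tag{5.5}$$

Substituting in (5.4), we obtain, for some $\kappa'>0$,

$$\gamma_c(\mu_i)-\gamma_c(\mu_{i+1})\ge\kappa'\delta_i . \tag{5.6}$$

(d) Let $\pi_i=p_i(0)$ and $\zeta_i=(\pi_i,\psi_i)$. By (4.3), the point $(X(\pi_i),P(\pi_i))$ is within $C\sqrt{\delta_i}$ of $z_i(1)$. Now $p_i(1)$ equals $\nabla h_a^0+\sum\psi_i^j\nabla h_a^j$ at $x^{\mu_i}(1)$, and the terminal constraints are violated by at most $c\delta_i$. Hence

$$|\Phi_a(\zeta_i)|\le C\sqrt{\delta_i}.$$

The $\zeta_i$ lie in a compact subset of the domain of $\Phi_a$, so they approach its finite zero set. By (N2), there are zeros $\zeta_i^*$ with $|\zeta_i-\zeta_i^*|\le C\sqrt{\delta_i}$. Let $u_i^*\in\Delta$ be the corresponding controls. A second application of (4.3) yields

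$$d(\mu_i,u_i^*)\le C\sqrt{\delta_i}. \tag{5.7}$$

By (5.5) and (5.7), $d(u_i^*,u^*_{i+1})\to0$. Since $\Delta$ is finite, $u_i^*$ equals one control $u^*$ for all large $i$.

(e) We finish with the usual error bound argument (cf. [22]). The numbers $E_i\triangleq\gamma_c(\mu_i)-\gamma_c(u^*)$ decrease to zero. By (2.2) and (5.7),

$$E_i\le-\Pi_c(\mu_i,u^*)+Cd(\mu_i,u^*)^2\le C'\delta_i ,$$

where we may take $C'>\kappa'$. Together with (5.6), this gives

$$E_{i+1}\le(1-\kappa'/C')E_i,\qquad\delta_i\le E_i/\kappa' .$$

Thus $\delta_i\to0$ geometrically. Inequality (5.1) follows from (5.3), (5.5), (5.7) and Proposition 1. □

Some alternative such as (ii) is necessary, since the problem has not been assumed feasible. For systems affine in the control, relaxed controls can be dispensed with.

**Corollary 2:** Suppose in addition that $\Omega$ is convex and $f$ is affine in $u$. Then Theorem 4 holds for the controls $u_i$ generated by Algorithm 1 of [1], without any change in that algorithm. In case (i), an infinite sequence satisfies $\|u_i-u^*\|_{L_1}\le Cq^i$.

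**Proof:** The functions $g^j$ and $Dg^j$ now depend only on the barycenters of their arguments. Let $s_i$ be the search directions of that algorithm. Take $\mu_0=u_0$, and take for $\nu_i$ the ordinary control $u_i+s_i$. This defines a run of our algorithm with the same tests and step lengths, in which $\mu_i$ has barycenter $u_i$. Finally, $\|u_i-u^*\|_{L_1}\le d(\mu_i,u^*)$. □

## VI. CONCLUSION

Under Assumptions 1–3, almost every small perturbation of the form (2.1) gives a problem with finitely many extremals, all normal and all ordinary. If the relaxed problem is feasible, an ordinary optimal control and an exact penalty exist, although neither convexity nor controllability is assumed. Unless the iterates remain bounded away from feasibility, the exact penalty algorithm finds an adequate penalty and its whole sequence converges geometrically. All of this rests on the estimate (3.1).

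The limit is an extremal and need not be a global minimizer. The constants depend on the perturbation, and we have not estimated them as it tends to zero. Theorems 1 and 2 cannot be extended to almost every Lipschitz perturbation, and Theorem 3 cannot be extended to $C^2$ perturbations. We do not know whether Theorem 3 holds in the classes from Lipschitz up to $C^2$.

## REFERENCES

(1) Mayne, D.Q., and Polak, E., An Exact Penalty Function Algorithm for Optimal Control Problems with Control and Terminal Equality Constraints, Memorandum ERL-M614, University of California, Berkeley, 1976.

(2) Spingarn, J.E., and Rockafellar, R.T., The Generic Nature of Optimality Conditions in Nonlinear Programming, Mathematics of Operations Research, Vol. 4, 1979.

(3) Kupka, I., Counterexample to the Morse–Sard Theorem in the Case of Infinite-Dimensional Manifolds, Proc. Amer. Math. Soc., Vol. 16, 1965.

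(4) Lerario, A., Rizzi, L., and Tiberio, D., A Sub-Riemannian Endpoint Map with No Regular Values, arXiv:2609.05991, 2026.

(5) Dunn, J.C., Rates of Convergence for Conditional Gradient Algorithms Near Singular and Nonsingular Extremals, SIAM J. Control and Optimization, Vol. 17, 1979.

(6) Kunisch, K., and Walter, D., On Fast Convergence Rates for Generalized Conditional Gradient Methods with Backtracking Stepsize, arXiv:2109.15217, 2021.

(7) Osmolovskii, N.P., and Veliov, V.M., Metric Sub-Regularity in Optimal Control of Affine Problems with Free End State, ESAIM: Control, Optimisation and Calculus of Variations, Vol. 26, 2020.

(8) Pytlak, R., and Vinter, R.B., A Feasible Directions Algorithm for Optimal Control Problems with State and Control Constraints: Convergence Analysis, SIAM J. Control and Optimization, Vol. 36, 1998.

(9) Dolgopolik, M.V., Exact Penalty Functions for Optimal Control Problems II: Exact Penalisation of Terminal and Pointwise State Constraints, arXiv:1909.09886, 2019.

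(10) Zaslavski, A.J., Generic Well-Posedness of Optimal Control Problems without Convexity Assumptions, SIAM J. Control and Optimization, Vol. 39, 2000.

(11) Domínguez Corella, A., and Wachsmuth, G., Stability and Genericity of Bang-Bang Controls in Affine Problems, arXiv:2307.05418, 2023.

(12) Bressan, A., Mazzola, M., and Nguyen, K.T., Generic Uniqueness and Conjugate Points for Optimal Control Problems, arXiv:2501.10572, 2025.

(13) Chitour, Y., Jean, F., and Trélat, E., Singular Trajectories of Control-Affine Systems, SIAM J. Control and Optimization, Vol. 47, 2008.

(14) Kupka, I., The Ubiquity of Fuller's Phenomenon, in Nonlinear Controllability and Optimal Control, Dekker, 1990.

(15) Davie, A.M., Uniqueness of Solutions of Stochastic Differential Equations, International Mathematics Research Notices, 2007.

(16) Galeati, L., and Gubinelli, M., Noiseless Regularisation by Noise, Revista Matemática Iberoamericana, Vol. 38, 2022.

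(17) Bass, R.F., and Burdzy, K., The Supremum of Brownian Local Times on Hölder Curves, II, arXiv:2307.13001, 2023.

(18) Gassiat, P., and Suciu, F., A Gradient Flow on Control Space with Rough Initial Condition, arXiv:2407.11817, 2024.

(19) Hunt, B.R., Sauer, T., and Yorke, J.A., Prevalence: A Translation-Invariant "Almost Every" on Infinite-Dimensional Spaces, Bull. Amer. Math. Soc., Vol. 27, 1992.

(20) Warga, J., Optimal Control of Differential and Functional Equations, Academic Press, 1972.

(21) Evans, L.C., and Gariepy, R.F., Measure Theory and Fine Properties of Functions, CRC Press, 1992.

(22) Luo, Z.-Q., and Tseng, P., Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach, Annals of Operations Research, Vol. 46, 1993.

## APPENDIX

The three examples below show that the dynamics must be perturbed, and that the perturbation cannot be too smooth. In each, $\xi=0$ and subscripts denote components. Terms of superlinear growth are cut off smoothly outside the region reached by the trajectories.

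**Example 1 (perturbing the terminal data is not enough).** The mechanism is that of Kupka [3]. Let $\Omega=[-1,1]$, $h^0=x_3$, $h^1=x_2$, and

$$\dot x_1=u,\qquad\dot x_2=x_1^3/3-w(t)^2x_1+\chi(t)x_1^2,\qquad\dot x_3=0 .$$

Here $\chi$ is smooth, vanishes on $[0,1/2]$ and equals $1$ on $[3/4,1]$. The function $w\ge0$ consists of rescaled copies of one smooth bump, placed on disjoint intervals $I_k\subset(0,1/2)$ of length proportional to $k^{-2}$, $k\ge1$. The heights are chosen so that $\frac23\int_{I_k}w^3\,dt=\kappa2^{-k}$. They decay exponentially, so $w$ is smooth, and $|\dot w|\le1$ if $\kappa>0$ is small.

Take $b=0$ and any small $a$, and write $a^1=(a_1,a_2,a_3)$. Up to a time $1-s>3/4$, let $x_1=\pm w$ on each $I_k$, with arbitrary signs, and $x_1=0$ elsewhere. On $[1-s,1]$ let $u=-\operatorname{sgn}a_1$.

The first component of the costate $p=\lambda_1$ is constant on $[0,1-s]$, because $x_1^2-w^2+2\chi x_1=0$ there. On $[1-s,1]$ it is

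$$p_1(t)=a_1+(1+a_2)\int_t^1(x_1^2+2x_1)\,dt' .$$

Choose $s=O(|a_1|^{1/2})$ so that $p_1(1-s)=0$. Then $p_1$ vanishes before $1-s$ and has the sign of $a_1$ afterwards, so the minimum principle holds.

As the signs vary, $x_2(1-s)=\kappa\sum\pm2^{-k}$ takes every value in $[-\kappa,\kappa]$. The remaining terms of $h_a^1(x(1))$ are small and do not depend on the signs. Some choice of signs is therefore feasible. Thus $P(0,a)$ has an abnormal extremal for *every* small $a$.

**Example 2 (Lipschitz perturbations).** Let $\Omega=\{-1,1\}^2$ and $f=(u_1,u_2,x_1u_2)$. Let $\|b\|_\infty+\|\dot b\|_\infty$ be small. Along a process with $p_3=1$, the Hamiltonian is $\langle\phi,u\rangle$, where

$$\phi=(p_1,\ p_2+x_1)+b^Tp .$$

If $\bar u$ is the barycenter of the control, then $\dot p=(-\bar u_2,0,0)$ and $\dot\phi=S(t)\bar u+\dot b^Tp$. The matrix $S(t)$ depends only on $b(t)$ and differs by $O(\|b\|_\infty)$ from a rotation through a right angle.

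Choose $p(0)$ near $(0,0,1)$, with $p_3=1$, so that $\phi(0)=0$, and set $\bar u=-S^{-1}\dot b^Tp$. This gives a linear equation for $p$. Along its solution $\phi\equiv0$ and $|\bar u|<1$. Any relaxed control with this barycenter satisfies the minimum principle and is not ordinary. Hence the conclusion of Theorem 2(i) fails, and $b$ is not regular, for every $b$ of small Lipschitz norm.

**Example 3 ($C^2$ perturbations).** Let $m=0$, $\Omega=\{-1,1\}$, $f=(u,x_1^2)$ and $h^0=x_2$. Let $a$ be small, let $b=(b_1,b_2)^T$ be small in $C^2$, and put $w=b_2/(1+b_1)$. After an integration by parts, the relaxed problem is equivalent to

$$\min\Big\{\int_0^1(x_1-\dot w/2)^2\,dt+\eta\,x_1(1)\ \Big|\ x_1(0)=0,\ |\dot x_1|\le1+b_1\Big\},$$

where $\eta$ is a small constant. This problem is strictly convex in $x_1$, and its switching function is $\eta+2\int_t^1(x_1-\dot w/2)\,dt'$.

Consider the trajectory which joins the curve $\dot w/2$ at full speed, follows it, and leaves it at full speed in the direction $-\operatorname{sgn}\eta$. Choose the time of departure so that the switching function vanishes on the middle arc. This trajectory satisfies the minimum principle and is therefore the unique optimal one. On the middle arc the barycenter of the control is $\ddot w/(2+2b_1)\in(-1,1)$. Hence no solution of the relaxed problem is ordinary, and the conclusion of Theorem 3(iii) fails for all such $b$ and $a$.
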